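# A Short Proof of Oblivious PAC Learning of Concept Hierarchies

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we give a short proof of Kearns's theorem that inclusions among the concepts of an intersection-closed class can be recovered from independently learned hypotheses. The proof rests on one observation: however a sample is cut into blocks, at most $d$ of the blocks are essential to the hypothesis, where $d$ is the VC dimension. Used once, this shows that the hypotheses are accurate. Used again, it shows that true inclusions are detected. The argument needs no outside results, has explicit constants, and lowers the original sample size by a factor of order $\log\frac1\delta$.

## Introduction and Motivation

Suppose that a learner is trained on *chair* and, in a separate run, on *furniture*. Can the two outputs tell us that every chair is furniture? The main theorem of (Kearns 1992, Theorem 5) says that they can, for any intersection-closed class of finite VC dimension. Each run outputs a *weak* hypothesis built from a small sample and a *strong* hypothesis built from a large one. To test an inclusion, we ask whether the strong hypothesis of one run contains the weak hypothesis of the other.

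The only proof of this theorem known to us is Kearns's outline. It uses the uniform convergence theory of (Blumer et al. 1989) twice: to show that the hypotheses are accurate, and to show that the error region of a strong hypothesis is too light for a weak sample to hit. The general bounds of that theory contain a factor $\log\frac1\epsilon$, which the stated sample sizes do not.

The outline can be completed with sharper tools. For intersection-closed classes, a set of positive examples has a *spanning set* of at most $d$ points (Helmbold, Sloan and Warmuth 1990). The leave-one-out method (Vapnik and Chervonenkis 1974; Haussler, Littlestone and Warmuth 1994) then bounds the expected error. High-probability bounds without the extra logarithm appear in (Auer and Ortner 2007; Darnstädt 2015; Hanneke 2016; Zhivotovskiy 2017). The work closest to ours is (Bousquet et al. 2020), which analyzes stable compression schemes by cutting the sample into $2d$ blocks and taking a union bound over all choices of $d$ blocks.

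Our proof leaves out one whole block at a time, and this removes three parts of such an analysis:

1. **No uniform convergence or compression.** We do not count labelings, and we do not construct a spanning set.
2. **No separate confidence argument.** A block that can be left out without changing the hypothesis is a holdout test that the hypothesis has passed. This gives high confidence directly, with no amplification of an expected error bound and no union bound over subsets of blocks.
3. **No error estimate for detecting inclusions.** The weak sample of one run is treated as one more block of the other run, and symmetry does the rest.

The shattering argument in Lemma 1 is that of Helmbold, Sloan and Warmuth, applied to blocks instead of points. The division into $2d$ blocks is taken from Bousquet et al., and the symmetry argument is the classical leave-one-out argument. Our contribution is to arrange these ideas so that both halves of the theorem follow at once from a single lemma.

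We first recall the model and illustrate the idea on rectangles. We then give the lemma, the algorithm and the proof, and end with some comments and a further reduction of the sample sizes.

## The Learning Model

We work in the PAC model (Valiant 1984). A *concept* is a subset of an input space $X$, and $\mathcal F$ is a class of concepts. For a target $f\in\mathcal F$ and a distribution $\mathcal D$ on $X$, each call to the oracle $EX(f,\mathcal D)$ returns an independent draw $x$ from $\mathcal D$, labeled *positive* if $x\in f$ and *negative* otherwise. All runs use the same $\mathcal D$. We write $error(h)=\mathcal D[h\,\Delta\, f]$, and call $h$ *$\epsilon$-good* for $f$ if $error(h)\le\epsilon$. Throughout, $0<\epsilon,\delta<\frac12$, and we make the customary assumption that the events considered are measurable.

**Definition 1** *A pair $(f_1,f_2)$ is* $\epsilon$-fair *if, for $(i,j)=(1,2)$ and $(i,j)=(2,1)$, either $f_i\supseteq f_j$ or $\mathcal D[f_j-f_i]\ge2\epsilon$.*

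**Definition 2** *The class $\mathcal F$ is* closed under intersection *if $f\cap g\in\mathcal F$ whenever $f,g\in\mathcal F$. It* shatters *a finite set $T$ if every subset of $T$ equals $g\cap T$ for some $g\in\mathcal F$. Its* VC dimension *is the largest size of a shattered set.*

A class of VC dimension $0$ has only one concept and leaves nothing to prove, so we assume that the dimension is at least $1$.

**Definition 3** *If $S$ is a subset of some concept in $\mathcal F$, its* closure *is $cl(S)=\bigcap\{g\in\mathcal F: g\supseteq S\}$.*

The closure (Natarajan 1987) equals the most specific concept containing $S$, Kearns's $min_{\mathcal F}(S)$, whenever that concept exists. Two properties are immediate from the definition:

- **(a)** If $S\subseteq f\in\mathcal F$, then $S\subseteq cl(S)\subseteq f$.
- **(b)** If $S\subseteq cl(T)$, and in particular if $S\subseteq T$, then $cl(S)\subseteq cl(T)$.

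## The Intuition Behind the Proof

For axis-parallel rectangles in the plane, the closure of the positive examples is their bounding box. Cut the sample into blocks. Removing a block changes the box only if that block is the only one touching some side. So at most four blocks are essential, whatever their number and size.

With eight blocks, at least four are redundant. For each of these, the box can be built from the other seven blocks, and it then makes no mistake on the block left out. An inaccurate box is unlikely to pass such a test.

With a thousand blocks of equal size, any particular block is essential with probability at most $\frac4{1000}$. Let that block be the weak sample of one run, and let the others form the strong sample of a second run on the same target. If the block is redundant, the weak box lies inside the strong box.

The only geometric fact used here is the bound of four, which we now replace by the VC dimension.

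## The Main Theorem

**Definition 4** *In a list $B_1,\dots,B_k$ of subsets of a concept $f\in\mathcal F$, the entry $B_i$ is* redundant *if $B_i\subseteq cl\big(\bigcup_{j\ne i}B_j\big)$, and* essential *otherwise.*

By (a) and (b), deleting one redundant entry does not change the closure of the union.

**Lemma 1** *If $\mathcal F$ is closed under intersection and has VC dimension $d$, then any such list has at most $d$ essential entries.*

**Proof:** Let $E$ be the set of indices of the essential entries. For each $i\in E$, the definition of closure gives a point $x_i\in B_i$ and a concept $g_i\in\mathcal F$ that omits $x_i$ but contains every $B_j$ with $j\neq i$. Thus for $i,j\in E$ we have $x_j\in g_i$ exactly when $j\ne i$. In particular, the $x_i$ are distinct. For any $J\subseteq E$, the concept $f\cap\bigcap_{i\in J}g_i$ belongs to $\mathcal F$, and it omits precisely those $x_i$ with $i\in J$. Hence $\{x_i:i\in E\}$ is shattered, and $|E|\le d$. ■(Lemma 1)

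The algorithm is Kearns's, with the two sample sizes left as parameters.

**Main Algorithm:**

1. Draw $m_{wk}$ examples from $EX(f,\mathcal D)$ (the *weak sample*), and let $S^{wk}$ be the positive ones.
2. Draw $m_{st}$ more (the *strong sample*), and let $S^{st}$ be the positive ones.
3. Output $h^{wk}=cl(S^{wk})$ and $h^{st}=cl(S^{wk}\cup S^{st})$.

By (a) and (b), every run satisfies $h^{wk}\subseteq h^{st}\subseteq f$.

**Theorem 2** *Suppose $\mathcal F$ is closed under intersection and has VC dimension $d$, and suppose $f_1,f_2\in\mathcal F$ form an $\epsilon$-fair pair under an arbitrary distribution $\mathcal D$. Let $(h_1^{wk},h_1^{st})$ and $(h_2^{wk},h_2^{st})$ be the outputs of independent runs of the Main Algorithm on $EX(f_1,\mathcal D)$ and $EX(f_2,\mathcal D)$, with*

$$m_{wk}\ \ge\ 2d\left\lceil\frac1\epsilon\ln\frac8\delta\right\rceil,\qquad m_{st}\ \ge\ \frac{4d}{\delta}\,m_{wk}.$$

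*Then with probability at least $1-\delta$, both of the following hold:*

- *(Learning) Each of the four hypotheses is $\epsilon$-good for its target.*
- *(Inclusion Testing) $h_1^{st}\supseteq h_2^{wk}\iff f_1\supseteq f_2$, and $h_2^{st}\supseteq h_1^{wk}\iff f_2\supseteq f_1$.*

*If $cl(S)$ is computable in time polynomial in $|S|$, then a run takes time polynomial in $m_{wk}+m_{st}$. For the least permitted sample sizes, this is polynomial in $\frac1\epsilon$, $\frac1\delta$ and $d$.*

**Proof:** *The hypotheses are accurate.* Consider either run, and call its target $f$. Cut its weak sample, by position, into $2d$ blocks of at least $b=\lceil\frac1\epsilon\ln\frac8\delta\rceil$ draws each. Let $B_i$ be the set of positive examples in block $i$, and let $h_{-i}=cl\big(\bigcup_{j\ne i}B_j\big)$. Let $A_i$ be the event that $B_i$ is redundant and $error(h_{-i})>\epsilon$.

For $A_i$ to occur, the region $f-h_{-i}$ must have weight greater than $\epsilon$, and every draw in block $i$ must miss it. This region is determined by the other blocks, so

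$$\mathbf{Pr}[A_i]\le(1-\epsilon)^b\le\frac\delta8 .$$

By Lemma 1, at least $d$ of the $B_i$ are redundant, and for each of them $h_{-i}=h^{wk}$. Thus if $error(h^{wk})>\epsilon$, at least $d$ of the events $A_i$ occur. By Markov's inequality,

$$\mathbf{Pr}\big[error(h^{wk})>\epsilon\big]\ \le\ \frac1d\sum_{i=1}^{2d}\mathbf{Pr}[A_i]\ \le\ \frac\delta4. \tag{1}$$

If $h^{wk}$ is $\epsilon$-good then so is $h^{st}$, because $h^{wk}\subseteq h^{st}\subseteq f$.

*True inclusions are detected.* Suppose $f_1\supseteq f_2$, and let $r=\lfloor m_{st}/m_{wk}\rfloor$. Let block $0$ be the weak sample of run 2, and let blocks $1,\dots,r$ be consecutive groups of $m_{wk}$ draws from the strong sample of run 1. Let $C_i$ be the set of points of block $i$ that lie in $f_2$.

The sets $C_0,\dots,C_r$ are independent and identically distributed, so each is equally likely to be essential. By Lemma 1, this common probability is at most $\frac d{r+1}$. Now $C_0=S_2^{wk}$, while $C_1,\dots,C_r\subseteq S_1^{st}$ because $f_2\subseteq f_1$. Hence if $C_0$ is redundant, (b) gives

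$$h_2^{wk}=cl(C_0)\subseteq cl(C_1\cup\dots\cup C_r)\subseteq h_1^{st}.$$

Therefore

$$\mathbf{Pr}\big[h_1^{st}\not\supseteq h_2^{wk}\big]\ \le\ \frac d{r+1}\ \le\ \frac\delta4. \tag{2}$$

*False inclusions are not reported.* Suppose that $h_2^{wk}$ is $\epsilon$-good and $h_1^{st}\supseteq h_2^{wk}$. Then $f_1\supseteq h_2^{wk}$, so $\mathcal D[f_2-f_1]\le\mathcal D[f_2-h_2^{wk}]\le\epsilon$. Fairness now forces $f_1\supseteq f_2$.

The last two arguments also apply with the runs exchanged. Both conclusions therefore hold outside at most four bad events, two bounded by (1) and two by (2), whose total probability is at most $\delta$. Finally, a run only draws its examples and computes two closures, which gives the time bound. ■(Theorem 2)

## Comments and Applications

Theorem 2 contains the original theorem. Since $\delta<\frac12$, the least permitted sample sizes are

$$m_{wk}=O\!\left(\frac d\epsilon\log\frac1\delta\right),\qquad m_{st}=O\!\left(\frac{d^2}{\epsilon\delta}\log\frac1\delta\right).$$

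The first is the size used in (Kearns 1992). The second improves on the size $O(\frac{d^2}{\epsilon\delta}\log^2\frac1\delta)$ used there. That size is covered too, since the theorem allows any larger $m_{st}$.

The proof needs no special treatment of atoms of $\mathcal D$, repeated examples, or blocks with no positive example. Nor does it require $cl(S)$ to belong to $\mathcal F$. It therefore also covers classes such as the open intervals, which are closed under pairwise intersection but may have no most specific concept containing a sample. Taking complements gives the corresponding theorem for classes closed under union.

## Improving the Sample Complexity

The bound (2) depends on the sample sizes only through their ratio, so any saving in $m_{wk}$ carries over to $m_{st}$. One such saving comes from using the union bound of (Bousquet et al. 2020) in place of our proof of (1). It is not needed for Theorem 2.

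**Corollary 3** *Theorem 2 remains true if the condition on $m_{wk}$ is replaced by $m_{wk}\ge2db$, where $b=\lceil\frac1\epsilon(\ln4+\frac1d\ln\frac4\delta)\rceil$. Thus $m_{wk}=O(\frac1\epsilon(d+\log\frac1\delta))$ and $m_{st}=O(\frac d{\epsilon\delta}(d+\log\frac1\delta))$ suffice.*

**Proof:** Only (1) must be checked. Cut the weak sample into $2d$ blocks of at least $b$ draws. By Lemma 1, we can delete redundant blocks one at a time until $d$ remain. So for some choice of $d$ blocks, the closure of their positive examples equals $h^{wk}$ and makes no mistake on the other $d$ blocks.

For a fixed choice of $d$ blocks, the probability that this closure has error greater than $\epsilon$ and yet makes no mistake on the others is at most $(1-\epsilon)^{db}$. Summing over the choices gives $\mathbf{Pr}[error(h^{wk})>\epsilon]\le\binom{2d}{d}(1-\epsilon)^{db}\le4^de^{-\epsilon db}\le\frac\delta4$. ■(Corollary 3)

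## Conclusion

Accuracy and inclusion testing for the Main Algorithm have the same cause: all but $d$ blocks of a sample are redundant. A redundant block from the same run tests the hypothesis, and a redundant block from another run gives the desired inclusion.

## References

P. Auer and R. Ortner. A new PAC bound for intersection-closed concept classes. *Machine Learning*, 66:151–163, 2007.

A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Learnability and the Vapnik-Chervonenkis dimension. *JACM*, 36(4):929–965, 1989.

O. Bousquet, S. Hanneke, S. Moran, and N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. In *Proceedings of the Conference on Learning Theory*, 2020. arXiv:2005.11818.

M. Darnstädt. The optimal PAC bound for intersection-closed concept classes. *Information Processing Letters*, 115(4):458–461, 2015.

S. Hanneke. Refined error bounds for several learning algorithms. *Journal of Machine Learning Research*, 17(135):1–55, 2016.

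D. Haussler, N. Littlestone, and M. K. Warmuth. Predicting {0,1}-functions on randomly drawn points. *Information and Computation*, 115(2):248–292, 1994.

D. Helmbold, R. Sloan, and M. K. Warmuth. Learning nested differences of intersection-closed concept classes. *Machine Learning*, 5:165–196, 1990.

M. J. Kearns. Oblivious PAC learning of concept hierarchies. In *Proceedings of the Tenth National Conference on Artificial Intelligence (AAAI-92)*, 1992.

B. K. Natarajan. On learning boolean functions. In *Proceedings of the Nineteenth Annual ACM Symposium on Theory of Computing*, pages 296–304, 1987.

L. G. Valiant. A theory of the learnable. *Comm. ACM*, 27(11):1134–1142, 1984.

V. N. Vapnik and A. Ya. Chervonenkis. *Theory of Pattern Recognition* (in Russian). Nauka, Moscow, 1974.

N. Zhivotovskiy. Optimal learning via local entropies and sample compression. In *Proceedings of the Conference on Learning Theory*, 2017. arXiv:1706.01124.
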